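# Is Information Conserved in Multi-output Bayesian Quadrature?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-output Bayesian quadrature lets evaluations of one integrand inform the integrals of others. We ask whether this transfer only redistributes a budget of $n$ evaluations among $D$ integrals, or can make the budget worth more than $n$. Under a separable prior the posterior splits into $D$ independent integrals, and we count the evaluations that optimal uni-output quadrature would need to match each of them. For shared or nested point sets the total is at most $n$. We prove that this conservation law fails for Matérn kernels. The $k$th best integral is worth at most order $n/k$ evaluations, and a suitable correlation matrix and design attain this for all $k$ at once. The largest possible total is therefore of order $n\log D$. For squared-exponential and inverse multiquadric kernels, the total is always $\mathcal O(n)$. All constants are independent of the number of integrands and of their correlations. We deduce that nested multi-fidelity designs can lose an unbounded factor in cost.

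## 1. Introduction

Bayesian quadrature (BQ) treats an integral as an unknown to be inferred from function values (O'Hagan, 1991). When several related integrals are needed, it is natural to infer them together. Xi, Briol and Girolami (2018) did so with a multi-output Gaussian process (GP) prior, and identified the transfer of information between integrals as the benefit of the approach. Their convergence theory concerns separable kernels, with every integrand evaluated at the same points.

Later work has addressed active sampling (Gessner et al., 2019), fast computation (Karvonen et al., 2019; Sorokin et al., 2026) and the division of a budget among independent levels (Li et al., 2023). For prediction, the effect of giving different points to different outputs has been studied through learning curves (Chai, 2009; Ashton and Sollich, 2012) and through bounds for a given design (Chen et al., 2026). These works measure or improve the accuracy of chosen targets. As far as we know, they leave open a basic question of accounting: *can $n$ evaluations, pooled between integrands, do the work of many more than $n$ separate evaluations?*

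For multi-fidelity Monte Carlo the answer is no, by a short calculation given below. We show that for BQ it depends on the kernel. With Matérn kernels, pooling can multiply the value of the budget by order $\log D$, and by no more (Theorems 1 and 2). With squared-exponential and inverse multiquadric kernels, it can only multiply it by a constant (Theorem 3). The gain has no counterpart in function approximation (Proposition 2), so it cannot be found by the usual method of bounding quadrature error by interpolation error.

The closest known phenomenon concerns a single integral over a space of mixed smoothness, where Fibonacci rules beat sparse grids by a logarithmic factor (Dũng and Ullrich, 2015). Here the requirement is that $D$ independent integrals reach their individual optimal orders from the same data. Our construction borrows two ideas from wireless communication: interference alignment (Cadambe and Jafar, 2008) and intermediate power assignments (Fanghänel et al., 2009). It also uses the linear-algebraic rounding idea of Beck and Fiala (1981).

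## 2. Methodology

**Multi-output Bayesian Quadrature.** Let $\mathcal X=[0,1]^p$, and let $\Pi$ be a probability measure with a density $\pi$ that is smooth and strictly positive on $\mathcal X$. We wish to compute $\Pi[f]=\int f\,d\Pi$ for $f=(f_1,\dots,f_D)^\top$. The prior is a centred GP with separable covariance $B\,c(x,x')$, where $B$ is a positive definite matrix and $c$ is a scalar kernel with reproducing kernel Hilbert space $\mathcal H_c$.

A *design* assigns a finite set $X_d\subset\mathcal X$ to each integrand $f_d$, and its size is $n=\sum_d|X_d|$. It is *nested* if the sets $X_d$ are totally ordered by inclusion. We write $V$ for the posterior covariance matrix of $\Pi[f]$.

Any factorisation $B=AA^\top$ with $A$ square gives $f=Ag$, where the latent functions $g_1,\dots,g_D$ are independent copies of $\mathcal{GP}(0,c)$. Each datum has the form $a^\top g(x)$, with $a^\top$ a row of $A$. The posterior covariance of $\Pi[g]$ is
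$$R=A^{-1}VA^{-\top}.$$
Its eigenvalues $\nu_1\le\dots\le\nu_D$ are those of $B^{-1}V$, so they do not depend on $A$. Multiplying $A$ on the right by an orthogonal matrix, we can make $R$ diagonal. The problem then consists of $D$ integrals which are independent both before and after conditioning, with posterior variances $\nu_k$.

**Effective Sample Sizes.** Let $v(m)$ be the infimum of the posterior variance of uni-output BQ with kernel $c$, over all sets of at most $m$ points. We define
$$n_k=\min\{m\ge0:\ v(m)\le\nu_k\},\qquad n_{\rm eff}=\sum_{k=1}^D n_k .$$
Thus $n_{\rm eff}$ is the cost of matching the joint posterior for someone who can evaluate each independent component directly, at optimal points. We say that information is *conserved* if $n_{\rm eff}$ is at most a constant multiple of $n$.

**Proposition 1.** *If the design is nested, or if $B$ is diagonal, then $n_{\rm eff}\le n$. If all the $X_d$ coincide, then $V$ equals $B$ times the uni-output posterior variance.*

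Proofs are collected in Appendix B. The last assertion is the classical autokrigeability property (Wackernagel, 2003). It agrees with the proof of Theorem 1 of Xi et al. (2018), whose factor $\sum_{i,j}(B^{-1})_{ij}B_{id}B_{jd}$ simplifies to the prior scale $B_{dd}$. Under a separable prior, transfer therefore requires different point sets.

Monte Carlo obeys an exact version of this law. Let $B$ now be the covariance of $f(x)$ for $x\sim\Pi$. For each group $S$ of integrands, evaluate its members at $m_S$ common random points, all draws being independent. The best linear unbiased estimator has precision
$$V^{-1}=\sum_S m_SE_S^\top(E_SBE_S^\top)^{-1}E_S,$$
where $E_S$ selects the coordinates in $S$ (Schaden and Ullmann, 2020). A variance $\nu_k$ is worth $1/\nu_k$ samples, and
$$\sum_k\nu_k^{-1}=\operatorname{tr}(BV^{-1})=\sum_S m_S|S|=n .$$
Whatever the correlations and the groups, Monte Carlo only redistributes its budget.

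## 3. Theoretical results

We consider two classes of kernels, both of which appear in the convergence theorem of Xi et al. (2018).

- $(A_1)$ $\mathcal H_c$ is norm-equivalent to the Sobolev space $W_2^\alpha(\mathcal X)$ with $\alpha>p/2$, as it is for Matérn kernels. We put $s=\alpha/p>1/2$.
- $(A_2)$ $c(x,x')$ is $\exp(-\|x-x'\|^2/\theta^2)$ or $(\theta^2+\|x-x'\|^2)^{-\tau}$, with $\theta,\tau>0$.

Throughout, constants may depend on $p$, $c$ and $\Pi$, but never on $D$, $B$ or the design. This includes those implied by $\lesssim$, $\asymp$ and $\mathcal O$.

Under $(A_1)$ we have $v(m)\asymp(1+m)^{-2s}$. A matrix version of the bump-function argument of Bakhvalov (1959) limits each effective sample size.

**Theorem 1 (Harmonic bound).** *Assume $(A_1)$. For every $B$, every design of size $n$ and every $k\le D$,*
$$\nu_k\gtrsim(1+n/k)^{-2s},\qquad n_k\lesssim n/k .$$
*In particular $n_{\rm eff}\lesssim n\log(2D)$. The same holds if each evaluation may return an arbitrary linear combination $a^\top f(x)$.*

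For a single $k$, the order $n/k$ is reached by dividing the whole budget among $k$ independent integrands and ignoring the rest. Each value of $k$ seems to call for a different use of the budget. Our main result is that no choice has to be made.

**Theorem 2 (Simultaneous attainment).** *Assume $(A_1)$. There are constants $K$ and $N_0$ with the following property. For every $D$ there is an invertible matrix $A$, depending only on $D$, $p$ and $\alpha$, such that $B=AA^\top$ has unit diagonal and, for every $N\ge N_0$, some design with $N$ points per integrand satisfies*
$$R\preceq K\operatorname{diag}\big((k/n)^{2s}\big)_{k=1}^D,\qquad n=ND .$$
*For this design,*
$$n_k\asymp n/k\quad\text{for all }k\le D,\qquad n_{\rm eff}\asymp n\log(2D).$$

The idea is to interleave the point sets so that the data amount to samples of one function, roughly $\sum_kk^{-\beta}u_k(x)g_k(x)$. The $u_k$ are oscillating "carriers", and integrating against a matching function $w_k$ isolates $\Pi[g_k]$. Cancelling the interference between components $k$ and $l$ at the full resolution $n/\min(k,l)$ would impose order $n\log D$ conditions on the last carriers. We cancel it at a resolution that is coarser by a small power of $\max(k,l)/\min(k,l)$, which reduces the count to order $n$.

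The amplitudes control the interference that remains. The many weak components must be weak enough, which requires $\beta>1/2$. The few strong ones must not be too strong, which requires $\beta<s$. There is room for both exactly when $\alpha>p/2$.

The matrix in Theorem 2 is constructed for the purpose. If linear combinations of the integrands can be evaluated directly, as when they are the responses of a linear system to different sources, the construction applies to every $B$.

**Corollary 1 (Optimal total variance for linear families).** *Assume $(A_1)$, and let $B$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. For $n\ge N_0D$, the infimum over all choices of $n$ evaluations of the form $a^\top f(x)$ satisfies*
$$\inf\operatorname{tr}V\asymp n^{-2s}\sum_{k=1}^Dk^{2s}\lambda_k .$$

The gain is specific to integration. Recovering one Sobolev function to $L_2$ error $\varepsilon$ takes order $\varepsilon^{-1/s}$ evaluations, and these costs do add up. Call $g\in\mathcal H_c^D$ *invisible* if all its data $a^\top g(x)$ vanish, and write $\|g\|^2=\sum_k\|g_k\|_c^2$.

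**Proposition 2 (Conservation for function approximation).** *Assume $(A_1)$. For any $A$ and any design of size $n$, let*
$$\varepsilon_k=\sup\{\|g_k\|_{L_2}:\ g\text{ invisible},\ \|g\|\le1\}$$
*be the worst-case error of recovering $g_k$. Then $\sum_k\varepsilon_k^{-1/s}\lesssim n+D$.*

Since Theorem 2 relies on smoothness, one might expect analytic kernels to gain at least as much. The opposite is true.

**Theorem 3 (Conservation for analytic kernels).** *Assume $(A_2)$. For every $B$ and every design of size $n$, we have $n_{\rm eff}\lesssim n$. The same holds for evaluations of arbitrary linear combinations.*

The proof turns a function that is hard to approximate into one that is hard to integrate by forming a product, as in the classical proof that Gaussian quadrature has maximal degree. This step squares the error. Under $(A_2)$, squaring the error changes the sample size only by a constant factor.

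## 4. Applications

**Multi-fidelity modelling.** Nested designs are a standard choice when auxiliary models accompany the models of interest. Theorem 2 shows that they can be wasteful even for the ordinary criterion $\operatorname{tr}V$, the sum of the marginal variances. In the next result only the integrands themselves are evaluated, each at unit cost.

**Corollary 2.** *Assume $(A_1)$. For every $D$ there is a positive definite $B$ of order $2D$ such that:*

1. *for every $N\ge N_0$, some design with at most $N$ points per integrand has $\operatorname{tr}V\lesssim(ND)^{-2s}\log(2D)$;*
2. *every nested design of size $n$ has $\operatorname{tr}V\gtrsim(n+D)^{-2s}\log^{1+2s}(2D)$.*

For large $D$, a nested design thus needs at least order $\log D$ times as many evaluations to reach the same accuracy. This holds however the models are ordered and however the budget is allocated.

**Global illumination.** Xi et al. (2018) consider integrands indexed by camera positions on a circle, with $B$ determined by the angles between the positions. A one-dimensional model of this situation shows that conservation also fails for a natural choice of $B$.

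Let $\Pi$ be uniform on $[0,1]$. For $s>1/2$ take the periodic Sobolev kernel
$$c(x,x')=\sum_{h\in\mathbb Z}\bar h^{-2s}e^{2\pi\mathrm ih(x-x')},\qquad \bar h=\max(1,|h|).$$
Use the same kernel for $D$ equally spaced cameras, so that $B_{dd'}=c(d/D,d'/D)$. Let $D'<D$ be consecutive Fibonacci numbers, and give each camera a shifted grid:
$$X_d=\Big\{\frac{j+(dD'/D\bmod 1)}{N}:\ 0\le j<N\Big\}.$$

**Proposition 3.** *For this prior and design, $n_{\rm eff}\gtrsim n\log\log D$ for all sufficiently large $D$, uniformly in $N\ge1$.*

With the shifts removed, Proposition 1 gives $n_{\rm eff}\le n$. Shifting the grids therefore increases the value of the joint posterior by an unbounded factor, with no extra evaluations.

## 5. Conclusion

We have determined, up to constants, the most that $n$ evaluations can be worth in multi-output BQ with a separable prior on the cube. The answer is $n\log D$ for Matérn kernels, and $n$ for squared-exponential and inverse multiquadric kernels. In the Matérn case, transfer is therefore more than a reallocation of the budget.

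The results concern orders of growth. The constants in Theorem 2 are large, and we do not claim a practical saving for moderate $D$. It also remains to find the best gain for a prescribed $B$ when linear combinations cannot be evaluated. For the camera model, our bounds place it between orders $\log\log D$ and $\log D$.

## References

Ashton, S. and Sollich, P. Learning curves for multi-task Gaussian process regression. *NeurIPS*, 2012.

Bakhvalov, N. S. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 4:3–18, 1959.

Beck, J. and Fiala, T. "Integer-making" theorems. *Discrete Appl. Math.*, 3:1–8, 1981.

Cadambe, V. R. and Jafar, S. A. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Trans. Inform. Theory*, 54, 2008.

Chai, K. M. A. Generalization errors and learning curves for regression with multi-task Gaussian processes. *NeurIPS*, 2009.

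Chen, Z., Fan, J. and Wang, K. When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832, 2026.

Dũng, D. and Ullrich, T. Lower bounds for the integration error for multivariate functions with mixed smoothness and optimal Fibonacci cubature for functions on the square. *Math. Nachr.*, 288, 2015.

Dupont, T. and Scott, R. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34:441–463, 1980.

Fanghänel, A., Kesselheim, T., Räcke, H. and Vöcking, B. Oblivious interference scheduling. *PODC*, 2009.

Gessner, A., Gonzalez, J. and Mahsereci, M. Active multi-information source Bayesian quadrature. *UAI*, 2019.

Karvonen, T., Särkkä, S. and Oates, C. J. Symmetry exploits for Bayesian cubature methods. *Stat. Comput.*, 29, 2019.

Li, K., Giles, D., Karvonen, T., Guillas, S. and Briol, F.-X. Multilevel Bayesian quadrature. *AISTATS*, 2023.

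Niederreiter, H. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM, 1992.

O'Hagan, A. Bayes–Hermite quadrature. *J. Statist. Plann. Inference*, 29:245–260, 1991.

Schaden, D. and Ullmann, E. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*, 8, 2020.

Sorokin, A. G., Robbe, P., Liu, Y.-C., Mak, S. and Hickernell, F. J. Fast multitask Gaussian processes, with application to surrogate modeling of the quark-gluon plasma. arXiv:2603.16014, 2026.

Tchakaloff, V. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.*, 81:123–134, 1957.

Wackernagel, H. *Multivariate Geostatistics*. Springer, 3rd edition, 2003.

Xi, X., Briol, F.-X. and Girolami, M. Bayesian quadrature for multiple related integrals. *ICML*, 2018.

## A. Additional Background

### A.1. Posterior Covariance

For $z\in\mathbb R^D$, the variance $z^\top Rz$ is the squared distance in $\mathcal H_c^D$ from the representer of $g\mapsto z^\top\Pi[g]$ to the span of the representers of the data. By duality,
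$$z^\top Rz=\sup\{(z^\top\Pi[g])^2:\ g\text{ invisible},\ \|g\|\le1\}.\tag{1}$$
Multiplying $g$ by a scalar function preserves the vanishing of its data.

The matrix $v(0)I-R$ is positive semidefinite and has rank at most $n$. Hence
$$n_k=0\quad\text{for }k>n.\tag{2}$$
If $\lambda_1\ge\dots\ge\lambda_D$ are the eigenvalues of $B$, the trace inequality for symmetric matrices gives
$$\operatorname{tr}V=\operatorname{tr}(A^\top AR)\ge\sum_k\lambda_k\nu_k.\tag{3}$$
None of these facts requires the vectors $a^\top$ to be rows of $A$.

### A.2. Sobolev Spaces

Assume $(A_1)$. Multiplication by $\pi$ and by $1/\pi$ is bounded on $\mathcal H_c$.

Fix a smooth function $\varphi$ with integral one and compact support in $(0,1)^p$. Divide $\mathcal X$ into $m^p$ equal cubes $Q$, and let $\varphi_Q$ be the translate of $\varphi(m\,\cdot)$ supported in $Q$. Then
$$\|\phi\|_c\lesssim m^\alpha\|\phi\|_{L_2}\qquad\text{for }\phi\in\operatorname{span}\{\varphi_Q\}.\tag{4}$$
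For integer $\alpha$ this follows by scaling, and in general by interpolation of Sobolev norms.

Put $q=2^p$ and $r=\lceil\alpha\rceil-1$. Let $\mathcal P_r$ be the polynomials of total degree at most $r$, and $m_0=\dim\mathcal P_r$. By scaling, there is a constant $K_*$ such that, for every cube $Q$,
$$\sup_Q\phi^2\le\frac{K_*}{|Q|}\int_Q\phi^2\qquad(\phi\in\mathcal P_r).\tag{5}$$

A cube of *level* $j$ is a dyadic subcube of $\mathcal X$ of side $2^{-j}$. Let $\mathcal S_j$ be the space of functions that belong to $\mathcal P_r$ on each such cube. Fix $m_0$ points in $(0,1)^p$ that are unisolvent for $\mathcal P_r$, and copy them into each cube of level $j$. Let $I_jg\in\mathcal S_j$ interpolate $g$ at these $m_0q^j$ nodes. The Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders) gives
$$\|g-I_jg\|_{L_2}\lesssim q^{-sj}\|g\|_c.\tag{6}$$
In particular $v(m)\lesssim(1+m)^{-2s}$.

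## B. Proofs

### Proof of Proposition 1

For a nested design, order the integrands so that $X_1\supseteq\dots\supseteq X_D$, and let $A$ be the lower triangular Cholesky factor of $B$. Observing $f_1,\dots,f_k$ at a point is equivalent to observing $g_1,\dots,g_k$ there. The data are therefore equivalent to the values of each $g_k$ on $X_k$. The same is true for any design when $B$ is diagonal.

Hence $R$ is diagonal, and $R_{kk}$ is the uni-output variance for $X_k$, which is at least $v(|X_k|)$. The effective sample size of this eigenvalue is at most $|X_k|$. If the sets coincide, $R$ is the uni-output variance times the identity. ∎

### Proof of Theorem 1

Take $m=\lceil(1+2n/k)^{1/p}\rceil$ in (4). For each cube $Q$, let $P_Q$ be the orthogonal projection onto the span of those $a$ for which a datum $a^\top g(x)$ has $x$ in the interior of $Q$. The matrix $\bar P=m^{-p}\sum_QP_Q$ is positive semidefinite with trace at most $n/m^p\le k/2$. So among orthonormal eigenvectors of $R$ for $\nu_1,\dots,\nu_k$ there is one, $z$, with $z^\top\bar Pz\le1/2$.

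The function $g=\pi^{-1}\sum_Q\varphi_Q(I-P_Q)z$ is invisible. It satisfies $\|g\|\lesssim m^\alpha$ by (4), and $z^\top\Pi[g]=1-z^\top\bar Pz\ge1/2$. By (1),
$$\nu_k\ge z^\top Rz\gtrsim m^{-2\alpha}\gtrsim(1+n/k)^{-2s}.$$
If $n_k\ge1$, then $k\le n$ by (2), and
$$(k/n)^{2s}\lesssim\nu_k<v(n_k-1)\lesssim n_k^{-2s}.$$
Thus $n_k\lesssim n/k$. ∎

The case $D=1$ gives $v(m)\gtrsim(1+m)^{-2s}$. Since $\nu_k\ge v(n_k)$, we obtain
$$\nu_k\gtrsim(1+n_k)^{-2s}.\tag{7}$$
Theorem 1 and (7) also hold for the periodic kernel of Section 4. Indeed (4) holds for that kernel, and the rectangle rule gives $v(m)\lesssim(1+m)^{-2s}$.

### Proof of Theorem 2

Set
$$\eta=\tfrac14\big(s-\tfrac12\big),\qquad\beta=\tfrac12+2\eta=s-2\eta,\qquad\epsilon=\eta/s\in(0,1).$$
Given $L\ge0$, divide the first $k_*=1+q+\dots+q^L$ positive integers into consecutive blocks $G_0,\dots,G_L$ with $|G_i|=q^i$. Define
$$\ell(i,i')=L-\min(i,i')-\lceil\epsilon|i-i'|\rceil .$$
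Then $L-\max(i,i')\le\ell(i,i')\le L-\min(i,i')$. We first construct the carriers.

**Lemma 1.** *There is an integer $\kappa\ge1$, depending only on $p$ and $\alpha$, such that for every $L$ there are functions $u_k,w_k$ on $\mathcal X$, for $k\le k_*$, with the following properties. For $k\in G_i$ and $l\in G_{i'}$:*

*(a) $u_k$ is constant on cubes of level $L+\kappa$, $|u_k|\le1$, $u_k\not\equiv0$, and $\|w_k\|_{L_2}\le2$.*

*(b) If $k\ne l$, then $\int_Qu_ku_l=0$ for every cube $Q$ of level $\ell(i,i')$. If also $i=i'$, then $\int w_kw_l=0$.*

*(c) $\int w_ku_l\,\phi=\delta_{kl}\int\phi$ for all $\phi\in\mathcal S_{\ell(i,i')}$.*

*Proof.* We use induction on $k$. Let $k\in G_i$, and fix a cube $Q$ of level $L-i$. The unknowns are the $q^{i+\kappa}$ values of $u_k$ on $Q$. For each $l<k$, say $l\in G_{i'}$, and each cube $Q'\subseteq Q$ of level $\ell(i,i')$, impose
$$\int_{Q'}u_ku_l\,\phi=0,\qquad\int_{Q'}u_kw_l\,\phi=0\qquad(\phi\in\mathcal P_{2r}).\tag{8}$$
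These conditions are linear and homogeneous. Their number is at most
$$2\dim\mathcal P_{2r}\sum_{i'\le i}q^{i'}q^{(1-\epsilon)(i-i')}\le K_0q^i,\qquad K_0=\frac{2\dim\mathcal P_{2r}}{1-q^{-\epsilon}} .$$

The solutions with all values in $[-1,1]$ form a compact polytope containing zero. Choose an extreme point. At most $K_0q^i$ of its coordinates lie in $(-1,1)$. Otherwise (8) would have a nonzero solution supported on those coordinates, and we could move along it in both directions.

Thus $|u_k|=1$ outside a fraction $K_0q^{-\kappa}$ of $Q$. Fix $\kappa$ so that $K_*K_0q^{-\kappa}\le1/2$. Applying (5) on every cube of level $L-i$ gives
$$\int u_k^2\phi^2\ge\tfrac12\int\phi^2\qquad(\phi\in\mathcal S_{L-i}).$$
There is therefore a unique $h_k\in\mathcal S_{L-i}$ with $\int u_k^2h_k\phi=\int\phi$ for all $\phi\in\mathcal S_{L-i}$. Taking $\phi=h_k$ shows that $\|h_k\|_{L_2}\le2$. Put $w_k=u_kh_k$. This gives (a), and (c) for $l=k$.

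Now let $l<k$. On each $Q'$, the product of $h_k$ with an element of $\mathcal P_r$ lies in $\mathcal P_{2r}$. So the first condition in (8) gives (c) for the product $w_ku_l$, and the second gives (c) for $w_lu_k$. Finally, (b) follows from the first condition with $\phi=1$ and, when $i=i'$, with $\phi=h_kh_l$. ∎

*Step 1: the matrix.* If $D<q^\kappa$, then $D$ is bounded by a constant. In that case $A=I$ and a shared set of interpolation nodes give the bound on $R$, by (6). Otherwise let $L$ be the largest integer with $D_0:=q^{L+\kappa}\le D$. Then $k_*<D_0$. List the cubes of level $L+\kappa$ as $T_1,\dots,T_{D_0}$.

For $k\in G_i$, let $A_{dk}=q^{-\beta i}u_k(T_d)$ if $d\le D_0$, and $A_{dk}=0$ otherwise. These $k_*$ columns are nonzero and orthogonal, by (a) and (b). Choose an orthonormal basis $(y_l)_{l>k_*}$ of their orthogonal complement, and let the remaining columns be $q^{-sL}y_l$. Then $A$ is invertible. Rescaling its rows does not change $R$, so the diagonal of $B$ can be normalised at the end.

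For $l>k_*$, let $u_l$ be the function equal to $(y_l)_d$ on $T_d$. Then $\sum_{l>k_*}u_l^2\le1$ pointwise.

*Step 2: the design.* Suppose $N\ge2m_0$. Let $t$ be the largest integer with $2m_0q^t\le N$, and put $J=L+t$. Replace each $u_k$ and $w_k$ by its composition with the map $x\mapsto2^tx\bmod1$. Lemma 1 remains true with every level increased by $t$. The preimage of $T_d$ consists of $q^t$ cubes of level $J+\kappa$, which we assign to $f_d$.

Evaluate every $f_d$ at the nodes of $I_t$, which we call the *shared grid*. For $d\le D_0$, also evaluate $f_d$ at the nodes of $I_{J+\kappa}$ in its assigned cubes. This uses at most $N$ points per integrand. Further points can be added arbitrarily, since they only decrease $R$.

By (1) and the Cauchy–Schwarz inequality, it suffices to prove
$$\sum_k(n/k)^{2s}\,\Pi[g_k]^2\lesssim\|g\|^2\quad\text{for all invisible }g.\tag{9}$$
Replacing $g$ by $\pi g$, we may assume that $\Pi$ is uniform.

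Let $g$ be invisible. As $A$ is invertible, the shared grid gives $I_tg_l=0$ for every $l$. By (6),
$$\|g_l\|_{L_2}+\|I_{J+\kappa}g_l\|_{L_2}\lesssim q^{-st}\|g_l\|_c.\tag{10}$$
On the cubes assigned to $f_d$, the interpolant $I_{J+\kappa}(Ag)_d$ vanishes. Hence, almost everywhere on $\mathcal X$,
$$\sum_{i'=0}^Lq^{-\beta i'}\sum_{l\in G_{i'}}u_l\,I_{J+\kappa}g_l+Z=0,\qquad Z=q^{-sL}\sum_{l>k_*}u_l\,I_{J+\kappa}g_l.\tag{11}$$
The pointwise Cauchy–Schwarz inequality and (10) give $\|Z\|_{L_2}\lesssim q^{-sJ}\|g\|$.

*Step 3: a bound for one block.* We claim that for any $j\ge0$ and any $\phi_l\in\mathcal S_j$,
$$\Big\|\sum_{l\in G_i}u_l\phi_l\Big\|_{L_2}^2\le m_0K_*\,q^{(j-J+i)_+}\sum_{l\in G_i}\|\phi_l\|_{L_2}^2.\tag{12}$$
The spaces $\mathcal S_j$ increase with $j$, so we may assume $j\ge J-i$. Let $T$ be a cube of level $j$, contained in a cube $Q$ of level $J-i$. Let $b_{l1},\dots,b_{lm_0}$ be the coefficients of $\phi_l$ in an $L_2(T)$-orthonormal basis of $\mathcal P_r$. By the Cauchy–Schwarz inequality and (5), and then by (a) and (b),
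$$\int_T\Big(\sum_lu_l\phi_l\Big)^2\le\frac{m_0K_*}{|T|}\sum_{e=1}^{m_0}\int_Q\Big(\sum_lb_{le}u_l\Big)^2\le m_0K_*\frac{|Q|}{|T|}\sum_l\int_T\phi_l^2 .$$
Summing over $T$ proves (12).

*Step 4: isolating the integrals.* Put $\gamma_i^2=\sum_{l\in G_i}\|g_l\|_c^2$. Fix $i$ and a unit vector $(b_k)_{k\in G_i}$, and let $W=\sum_kb_kw_k$. Then $\|W\|_{L_2}\le2$ by (a) and (b). For each $i'$, write $j'=t+\ell(i,i')$. By (c),
$$\int W\sum_{l\in G_{i'}}u_l\,I_{j'}g_l=\delta_{ii'}\sum_{k\in G_i}b_k\int I_{J-i}g_k .$$
Multiplying (11) by $q^{\beta i}W$ and integrating therefore gives
$$\Big|\sum_{k\in G_i}b_k\int I_{J-i}g_k\Big|\le2\sum_{i'}q^{\beta(i-i')}E_{i'}+2q^{\beta i}\|Z\|_{L_2},\tag{13}$$
where
$$E_{i'}=\Big\|\sum_{l\in G_{i'}}u_l\,(I_{J+\kappa}-I_{j'})g_l\Big\|_{L_2}.$$

Write $I_{J+\kappa}-I_{j'}$ as a sum of differences $I_j-I_{j-1}$, which take values in $\mathcal S_j$. By (6) and (12),
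$$E_{i'}\lesssim\gamma_{i'}\sum_{j>j'}q^{-sj+(j-J+i')_+/2}\lesssim\gamma_{i'}\,q^{-sj'+(j'-J+i')_+/2}.$$
The last step holds because successive terms have ratio at most $q^{1/2-s}<1$.

Let $\Delta=|i-i'|$. There are two cases.

- If $i'\ge i$, then $j'=J-i-\lceil\epsilon\Delta\rceil$ and $(j'-J+i')_+\le\Delta$. Thus
$$q^{\beta(i-i')}E_{i'}\lesssim\gamma_{i'}\,q^{-s(J-i)}q^{(s\epsilon+1/2-\beta)\Delta}.$$
- If $i'<i$, then $j'=J-i+\Delta-\lceil\epsilon\Delta\rceil$ and $(j'-J+i')_+=0$. Thus
$$q^{\beta(i-i')}E_{i'}\lesssim\gamma_{i'}\,q^{-s(J-i)}q^{(s\epsilon+\beta-s)\Delta}.$$

In both cases the last factor equals $q^{-\eta\Delta}$. By (6), replacing $I_{J-i}g_k$ by $g_k$ in (13) costs $\mathcal O(q^{-s(J-i)}\gamma_i)$. Taking the supremum over $(b_k)$, we find
$$q^{s(J-i)}\Big(\sum_{k\in G_i}\Pi[g_k]^2\Big)^{1/2}\lesssim\sum_{i'}q^{-\eta|i-i'|}\gamma_{i'}+q^{-2\eta i}\|g\| .$$
By Young's convolution inequality, the right side has $\ell_2$ norm in $i$ of order at most $\|g\|$.

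Now $n=ND\lesssim q^J$. For $k\in G_i$ we have $k\ge q^{i-1}$, so $n/k\lesssim q^{J-i}$. This bounds the terms of (9) with $k\le k_*$. For $k>k_*$ we have $n/k\lesssim q^t$, and (10) bounds the remaining terms. This proves (9), and hence the bound on $R$.

It follows that $\nu_k\lesssim(k/n)^{2s}$, so $1+n_k\gtrsim n/k$ by (7). Since $n/k\ge N$, a large enough $N_0$ gives $n_k\gtrsim n/k$. Theorem 1 gives the reverse inequality. ∎

### Proof of Corollary 1

The lower bound follows from (3) and Theorem 1. For the upper bound, write $f=U\operatorname{diag}(\lambda_k^{1/2})g$ with $U$ orthogonal. Every value $a^\top g(x)$ is a linear combination of the $f_d(x)$. We can therefore collect the data on $g$ used in Theorem 2, with $N=\lfloor n/D\rfloor$. Then
$$\operatorname{tr}V=\sum_k\lambda_kR_{kk}\lesssim\sum_k\lambda_k(k/n)^{2s}.\qquad∎$$

### Proof of Proposition 2

The following lemma will also be used for Theorem 3.

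**Lemma 2.** *For each $m\ge0$, let $\mathcal V_m$ be an inner product space of functions on $\mathcal X$ of dimension $m^p$, and let $\sigma_m>0$. Let $\mu_1,\dots,\mu_D\ge0$ be integers with $\sum_k\mu_k^p>2n$. Then there are an index $k$ with $\mu_k\ge1$, a unit vector $\phi\in\mathcal V_{\mu_k}$, and a function $\chi\in\prod_l\mathcal V_{\mu_l}$ whose $n$ data vanish, such that*
$$\sum_l\sigma_{\mu_l}^2\|\chi_l\|^2\le1,\qquad\langle\chi_k,\phi\rangle\ge\frac1{2\sigma_{\mu_k}} .$$

*Proof.* Give the product space the squared norm $\sum_l\sigma_{\mu_l}^2\|\chi_l\|^2$. Let $P$ be the orthogonal projection onto the elements with vanishing data. This subspace has codimension at most $n$, so the trace of $P$ exceeds half the dimension.

Choose an orthonormal basis whose elements each have a single nonzero component. Some element $e$ satisfies $\langle Pe,e\rangle\ge1/2$. Its nonzero component, say the $k$th, is $\phi/\sigma_{\mu_k}$ for a unit vector $\phi$. Take $\chi=Pe$. ∎

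To prove the proposition, let $\mathcal V_m$ be the span of the $m^p$ bumps in (4), with the $L_2$ inner product. For $m\ge1$ let $\sigma_m=Km^\alpha$, where $K$ is the constant in (4). The function $\chi$ of Lemma 2 is then invisible and lies in the unit ball of $\mathcal H_c^D$. So whenever $\sum_k\mu_k^p>2n$, some $k$ with $\mu_k\ge1$ has $\varepsilon_k\ge1/(2\sigma_{\mu_k})$.

In particular every $\varepsilon_k$ is positive. Let $\mu_k$ be the largest $m\ge1$ with $\varepsilon_k<1/(2\sigma_m)$, or zero if there is none. Then $\sum_k\mu_k^p\le2n$. By maximality, $\varepsilon_k^{-1/s}\lesssim(\mu_k+1)^p$. Summing over $k$ gives the result. ∎

### Proof of Theorem 3

For $m\ge1$, let $\omega(m)=m\log(em)$ for the squared-exponential kernel and $\omega(m)=m$ for the inverse multiquadric. In both cases $\omega\ge1$, $\omega(Km)\ge K\omega(m)$ for $K\ge1$, and $\omega(m+m')\lesssim\omega(m)+\omega(m')$.

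**Lemma 3.** *Under $(A_2)$ there are a constant $K_1\ge1$, a continuous function $\psi>0$ on $\mathcal X$, and spaces $\mathcal V_m$ of continuous functions of dimension $m^p$ with the following properties. Write $\sigma_m=e^{K_1\omega(m)}$, and let $\|\cdot\|_\psi$ be the norm of $L_2(\psi\,d\Pi)$. For $m,m'\ge1$:*

*(i) $v(m^p)\le K_1e^{-\omega(m)/K_1}$.*

*(ii) $\|\psi\phi\phi'\|_c\le\sigma_m\sigma_{m'}\|\phi\|_\psi\|\phi'\|_\psi$ for $\phi\in\mathcal V_m$ and $\phi'\in\mathcal V_{m'}$.*

*Proof.* Write $c(x,x')=\int e^{\mathrm i\xi\cdot(x-x')}\hat c(\xi)\,d\xi$. Then $\|g\|_c^2$ is the least value of $\int|H|^2/\hat c$ over representations $g(x)=\int e^{\mathrm i\xi\cdot x}H(\xi)\,d\xi$ on $\mathcal X$. The inverse multiquadric is a mixture of Gaussians:
$$(\theta^2+\|x\|^2)^{-\tau}=\Gamma(\tau)^{-1}\int_0^\infty t^{\tau-1}e^{-t\theta^2}e^{-t\|x\|^2}dt.\tag{14}$$
Let $\mathcal Q_m$ be the space of polynomials of degree less than $m$ in each variable.

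(i) This bound is classical, and we recall the argument. If $\|g\|_c\le1$, the Cauchy–Schwarz inequality gives a holomorphic extension with
$$|g(x+\mathrm iy)|^2\le\int e^{-2\xi\cdot y}\hat c(\xi)\,d\xi .$$
For the squared-exponential kernel the right side is $e^{4\|y\|^2/\theta^2}$. For the inverse multiquadric it is $(\theta^2-4\|y\|^2)^{-\tau}$ when $\|y\|<\theta/2$, by (14).

Suppose $|g|\le M$ on the product of the Bernstein ellipses of $[0,1]$ with parameter $\rho>1$. The Chebyshev coefficient of $g$ with multi-index $j$ is then at most $2^pM\rho^{-|j|}$. So the uniform distance from $g$ to $\mathcal Q_m$ is at most $2^pp(1-1/\rho)^{-p}M\rho^{-m}$.

For the inverse multiquadric, fix $\rho$ close to one. For the squared-exponential kernel, take $\rho=2\sqrt m$, so that $M\le e^{\mathcal O(m)}$. By the theorem of Tchakaloff (1957), some rule with positive weights and at most $m^p$ nodes in $\mathcal X$ is exact on $\mathcal Q_m$. Its error is at most twice the uniform distance, which proves (i).

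(ii) For a polynomial in $\mathcal Q_m$, the sum of the absolute values of the coefficients is at most $e^{\mathcal O(m)}$ times the $L_2$ norm on any fixed cube. This follows by expanding in tensor Legendre polynomials. It therefore suffices to bound the norm of $\psi$ times a monomial, with exponents $j_1,\dots,j_p<m+m'$, by $e^{\mathcal O(\omega(m+m'))}$.

For the squared-exponential kernel, take $\mathcal V_m=\mathcal Q_m$ and $\psi(x)=e^{-\|x\|^2/\theta^2}$. The expansion
$$c(x,x')=\sum_j\frac{(2/\theta^2)^{|j|}}{j!}\,\psi(x)x^j\,\psi(x')x'^j$$
gives $\|\psi x^j\|_c^2\le j!\,(\theta^2/2)^{|j|}$, as required.

For the inverse multiquadric, use the variables $y=(\sin x_1,\dots,\sin x_p)$. This change of variables is a diffeomorphism between closed cubes. Let $\mathcal V_m$ be $\mathcal Q_m$ in these variables, and let $\psi(x)=\prod_i(\sin x_i)/x_i$. Then $\psi y^j$ has a representation with $|H|\le1$ supported in $[-m-m',m+m']^p$. By (14),
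$$\hat c(\xi)\asymp\int_0^\infty t^{\tau-1-p/2}e^{-t\theta^2-\|\xi\|^2/(4t)}dt\ge e^{-\mathcal O(1+\|\xi\|)},$$
where we kept only $1+\|\xi\|\le t\le2+\|\xi\|$. Hence $\|\psi y^j\|_c\le e^{\mathcal O(m+m')}$. ∎

We now prove the theorem. Choose $A$ so that $R=\operatorname{diag}(\nu_k)$. Suppose $\sum_k\mu_k^p>2n$, and apply Lemma 2 with the spaces and weights of Lemma 3. The function $g=\psi\phi\chi$ is invisible. By (ii),
$$\|g\|^2\le\sigma_{\mu_k}^2\sum_l\sigma_{\mu_l}^2\|\chi_l\|_\psi^2\le\sigma_{\mu_k}^2,\qquad\Pi[g_k]=\langle\chi_k,\phi\rangle_\psi\ge\frac1{2\sigma_{\mu_k}} .$$
So (1) gives $\nu_k\ge1/(4\sigma_{\mu_k}^4)$ for some $k$ with $\mu_k\ge1$.

In particular every $\nu_k$ is positive. Let $\mu_k$ be the largest $m\ge1$ with $\nu_k<1/(4\sigma_m^4)$, or zero if there is none. Then $\sum_k\mu_k^p\le2n$. Fix an integer $K_2\ge K_1(4K_1+\log(4K_1))$. By (i) and the maximality of $\mu_k$,
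$$v\big(K_2^p(\mu_k+1)^p\big)\le\tfrac14e^{-4K_1\omega(\mu_k+1)}\le\nu_k .$$
Therefore $n_k\lesssim\mu_k^p+1$. By (2), only indices $k\le n$ contribute to $n_{\rm eff}$, so $n_{\rm eff}\lesssim n$. ∎

### Proof of Corollary 2

Let $A$ be the matrix of Theorem 2, and put $\lambda_k=k^{-1-2s}$. With $2D$ independent latent functions $g_k$ and $g'_k$, define
$$f^{\rm high}_k=\lambda_k^{1/2}g_k+\lambda_D^{1/2}g'_k,\qquad f^{\rm aux}=\lambda_D^{1/2}Ag .$$
The map from $(g,g')$ to $(f^{\rm high},f^{\rm aux})$ is invertible, so $B$ is positive definite.

Evaluate $f^{\rm aux}$ on the design of Theorem 2, and $f^{\rm high}$ on its shared grid. This is equivalent to observing the data of Theorem 2 on $g$, together with each $g'_k$ on the shared grid. Using (6), $R\preceq KN^{-2s}I$ and $\operatorname{tr}AA^\top=D$, we get
$$\operatorname{tr}V\lesssim\sum_{k\le D}\lambda_k\Big(\frac{k}{ND}\Big)^{2s}+\lambda_DDN^{-2s}\lesssim(ND)^{-2s}\log(2D).$$

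By interlacing, the $k$th largest eigenvalue of $B$ is at least $\lambda_k$ for $k\le D$. For a nested design, Proposition 1 gives $\sum_{k\le D}(1+n_k)\le n+D$. By (3), (7) and Hölder's inequality,
$$\operatorname{tr}V\gtrsim\sum_{k\le D}\lambda_k(1+n_k)^{-2s}\ge(n+D)^{-2s}\Big(\sum_{k\le D}\frac1k\Big)^{1+2s}.\qquad∎$$

### Proof of Proposition 3

Estimate each $\Pi[f_d]$ by the average of $f_d$ over $X_d$. The error covariance $V_0$ of these estimates satisfies $V\preceq V_0$, and
$$(V_0)_{dd'}=B_{dd'}\sum_{h\ne0}|hN|^{-2s}e^{2\pi\mathrm ihD'(d-d')/D}.$$
Both $B$ and $V_0$ are circulant. Let $\Lambda=\{(h,y)\in\mathbb Z^2:\ y\equiv hD'\bmod D\}$. At frequency $k$, the eigenvalue of $B$ is $D\sum_{l\equiv k}\bar l^{-2s}$, and that of $V_0$ is $DN^{-2s}S_k$, where
$$S_k=\sum_{(h,y)\in\Lambda,\ h\ne0}\big(|h|\;\overline{y-k}\big)^{-2s}.$$
For $1\le k<D$, the corresponding eigenvalue of $B^{-1}V_0$ is at most $(k/N)^{2s}S_k$. By (7) and the monotonicity of eigenvalues,
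$$n_{\rm eff}+D\gtrsim\sum_{1\le k<D}\frac Nk\,S_k^{-1/(2s)}.\tag{15}$$

We use two standard facts about Fibonacci lattices (Niederreiter, 1992, Chapter 5):
$$\bar h\bar y\ge D/3\ \text{ on }\Lambda\setminus\{0\},\qquad\sum_{\Lambda\setminus\{0\}}(\bar h\bar y)^{-2s}\lesssim D^{-2s}\log D.\tag{16}$$
By the first, an axis-parallel box with sides at least one and area at most $D/4$ contains at most one lattice point. Let $y$ range over an interval of length $Y\ge1$, and let $H>0$. Covering by such boxes, and then summing over dyadic ranges of $|h|$, gives
$$\#\{(h,y)\in\Lambda:0<|h|\le H\}\lesssim1+\frac{HY}D,\qquad\sum_{(h,y)\in\Lambda,\ |h|>H}|h|^{-2s}\lesssim H^{-2s}\Big(1+\frac{HY}D\Big).\tag{17}$$

Let $\delta\in(0,1)$ be a constant to be fixed. Take an integer $i$ with $(\log D)^{1/(2s)}\le i\le\log_2D-1$, so that $\delta2^i\ge1$ for large $D$. Consider $k\in[2^i,2^{i+1})$.

For integers $|l|<\delta2^i$, put $H_l=\delta D/(i\bar l)$. Call $k$ *bad* if $(h,k+l)\in\Lambda$ for some such $l$ and some $0<|h|\le H_l$. By (17), the number of bad $k$ is at most a constant times
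$$\sum_{|l|<\delta2^i}\Big(1+\frac{\delta2^i}{i\bar l}\Big)\lesssim\delta2^i,$$
with constants independent of $\delta$. Fix $\delta$ so that at most half of the $k$ are bad.

The terms of $S_k$ with $|y-k|\ge\delta2^i$ have $\bar y\le(1+2/\delta)|y-k|$. By (16), they contribute $\mathcal O(D^{-2s}\log D)$, which is $\mathcal O((i/D)^{2s})$. By (17), the remaining terms, summed over all $k$ that are not bad, contribute at most a constant times
$$\sum_{|l|<\delta2^i}(\bar lH_l)^{-2s}\Big(1+\frac{2^iH_l}D\Big)\lesssim2^i(i/D)^{2s}.$$

By Markov's inequality, at least a quarter of the $k\in[2^i,2^{i+1})$ satisfy $S_k\lesssim(i/D)^{2s}$. Together they contribute at least a constant times $n/i$ to (15). Since $1/(2s)<1$, summing over the allowed $i$ gives $n_{\rm eff}+D\gtrsim n\log\log D$. As $D\le n$, the result follows for large $D$. ∎
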